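\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cN}{\mathcal N}

\begin{document}
\title{Universality of Feedback Policies in $N$-Player Stochastic Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which games arise from a fixed $N$-player stochastic differential game when each player is restricted to a class of feedback policies. The diffusion is uniformly elliptic, its drift and covariance may both be controlled, and every player has some influence on it. Up to scale, the only constraints are the affine identities satisfied by the $N$ payoffs. Every finite game that obeys these identities is realized exactly by smooth policies arbitrarily close to any given profile, and every smooth game that obeys them is realized to arbitrary accuracy. Individual entropy bonuses remove all such identities. Each exploratory game therefore contains every finite $N$-player game, and its Gibbs responses in strategy space include every finite system of positive full conditionals. For learning we obtain a dichotomy: either the payoffs are nonnegative multiples of one objective, up to constants, or independent policy gradient has an attracting periodic orbit on some smooth policy class. In an exploratory game, policy gradient can approximate any vector field in dimension $N$.
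\end{abstract}

\section{Introduction}\label{sec:intro}

In continuous-time reinforcement learning an agent selects a randomized feedback policy and is rewarded for its entropy \cite{WZZ20,JZ22,JZ23}. Liu \cite{Liu26} considers $N$ such agents, each of whom gives a Gibbs response to the current actions of the others. These responses are the full conditionals of one joint law precisely when the scaled Hamiltonians have a potential. That criterion concerns a single time and state. The paper ends by raising the compatibility problem in path or strategy space, where a player conditions on the complete controls of the opponents.

In strategy space, compatibility means that the game played over feedback policies is a weighted potential game in the sense of \cite{MondererShapley96}. Structure of this kind also supports the main convergence results for independent policy gradient \cite{Leonardos22,ZhangRenLi21}. It is known to be fragile. Potential stage games need not produce a potential Markov game \cite{Leonardos22,ZhangRenLi21}. Guo and Zhang \cite{GuoZhang23} characterize dynamic potential games through second variations, and they show under a rank condition that a linear-quadratic Markov potential game has identical costs; see \cite{Hosseinirad23} for discrete time. Later work has turned to approximate potentials \cite{GuoLiMaheshwari23,LiZhang26} or to policies that observe only the player's own state \cite{PlankZhang26}.

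A potential is one of many properties that pass from a game to its restrictions. Others are ordinal potentials, the absence of improvement cycles, pairwise interaction and low rank. We decide all such properties at once, by finding the restrictions themselves. Let $J(\pi)\in\R^N$ be the payoff vector of a feedback profile $\pi$, and let $L$ be the linear span of the differences $J(\pi)-J(\pi')$. Every restriction takes values in a translate of $L$. Our main result, Theorem~\ref{thm:main}, is the converse. For every finite game $G$ with values in $L$ and every small $\varepsilon>0$, the players have smooth policies $\pi^i_{k_i}$ such that
\[
J(\pi^1_{k_1},\ldots,\pi^N_{k_N})=c+\varepsilon\,G(k_1,\ldots,k_N)\qquad\text{for all }(k_1,\ldots,k_N),
\]
where $c$ is a constant vector. These policies can be placed in any neighborhood of any profile, and those of one player differ only during a short initial period. Smooth games are realized in the same way, up to an arbitrarily small error in any $C^\nu$ norm. The horizon, the state dimension and the strength of the players' influence are arbitrary.

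When every player has a positive exploration weight, $L=\R^N$. A single exploratory game then contains all finite $N$-player games, even if its players are completely decoupled. This settles the strategy-space form of the problem in \cite{Liu26}: compatibility on all policy menus never holds, and every finite system of positive conditionals occurs on some menu. For general $L$ we show that there is no class between weighted teams and games containing matching pennies. The same alternative decides whether policy gradient can cycle.

Earlier universality theorems choose the model to fit the desired behavior. Examples are Smale's competing species \cite{Smale76} and the matrix games of Andrade, Frongillo and Piliouras \cite{Andrade21}. Particular games are also known in which policy gradient cycles \cite{Mazumdar20}, or in which restricted policies admit no equilibrium \cite{BowlingVeloso04}. Here the game is given and only the policy class is chosen. The closest analogue we know is algebraic: tensors of high strength restrict to all small tensors \cite{KazhdanZiegler20,Bik22}. In that theory high strength is a hypothesis, whereas we derive the required infinite rank from the dynamics.

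The proof uses the fact, familiar since Witsenhausen \cite{Witsenhausen68}, that a control can carry a message. The players take turns writing their choices into the law of the state, by perturbations that leave all payoffs unchanged to leading order. A further perturbation, the same for all choices, reads the messages and pays out $G$. The main step is to show that there are enough independent messages. We prove that the relevant second variations have infinite rank, because their kernels are flat at equal times but, by unique continuation, do not vanish nearby. A lemma of Amitsur \cite{Amitsur65} then selects the messages.

Section~\ref{sec:prelim} collects the facts used from parabolic theory and linear algebra, and Section~\ref{sec:problem} defines the games. Section~\ref{sec:var} computes variations and identifies $L$. Section~\ref{sec:univ} proves the main theorem. Sections~\ref{sec:compat} and~\ref{sec:pg} apply it to compatibility and to policy gradient, and Section~\ref{sec:concl} discusses its limits. Appendix~\ref{app:rank} proves two lemmas on rank.

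\section{Preliminaries}\label{sec:prelim}

Fix $T>0$, $d\ge1$ and $N\ge2$. Put $Q=[0,T]\times\R^d$ and $Q^\circ=(0,T)\times\R^d$. Points of $Q$ are written $z=(t,x)$ and $w=(s,y)$, and $\|\cdot\|$ is the supremum norm on $Q$.

Let $\cL=b\cdot\nabla_x+\frac12a:D_x^2$ be uniformly elliptic. Suppose that its coefficients are smooth on $Q$ and bounded together with each of their derivatives, and let $X$ be the associated diffusion. We use three classical facts.

\begin{enumerate}
\item[(F1)] The transition density $p(z,w)$, $t<s$, is positive and smooth, and it solves $\partial_sp=\cL^*p$ in $w$. Each of its derivatives is bounded by $C(s-t)^{-n}\exp\{-c|x-y|^2/(s-t)\}$ for suitable positive $C,c,n$ \cite[Chs.~1, 2, 9]{Friedman64}. We set $p=0$ for $s\le t$. Then $p$ is smooth off $\{z=w\}$, and all its derivatives vanish where $s=t$ and $x\ne y$.

\item[(F2)] If $F$ and $g$ are smooth with polynomially bounded derivatives, so is $V(z)=\E_z[\int_t^TF(s,X_s)ds+g(X_T)]$. It is the unique such solution of $(\partial_t+\cL)V+F=0$, $V(T,\cdot)=g$. It is jointly smooth in any finite-dimensional parameter on which the data depend with the same regularity. For $f\in C_c^\infty(\R^d)$, the function $\E_{t,\cdot}f(X_s)$ tends to $f$ in $C^2$ as $s\downarrow t$, and its $C^2$ norm is at most $C\|f\|_{C^2}$. This constant does not involve time derivatives of the coefficients \cite[Ch.~2]{Krylov80}.

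\item[(F3)] Call $M$ a \emph{forward solution on $(\tau,T)$} if it is smooth, solves $\partial_sM=\cL^*M$ on $(\tau,T)\times\R^d$, and decays rapidly in $y$ with all derivatives, locally uniformly in $s$. A forward solution that vanishes on a nonempty open set is identically zero. Indeed, it vanishes on a time strip by unique continuation \cite[Thm.~1.1]{SautScheurer87}, at later times by the energy estimate, and at earlier times by backward uniqueness \cite{LionsMalgrange60}.
\end{enumerate}

The following two lemmas are proved in Appendix~\ref{app:rank}. The first is a form of Amitsur's lemma on locally dependent operators \cite{Amitsur65,BresarSemrl99}.

\begin{lemma}\label{lem:amitsur}
Let $T_1,\ldots,T_n:\cX\to\cY$ be linear maps of real vector spaces, every nontrivial linear combination of which has infinite rank. Let $\cX_0\subset\cX$ have finite codimension and $\cY_0\subset\cY$ finite dimension. Then there is $h\in\cX_0$ such that $T_1h,\ldots,T_nh$ are linearly independent modulo $\cY_0$. Given two such families on $\cX$, each with its own $\cY$ and $\cY_0$, one $h\in\cX_0$ serves both.
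\end{lemma}

The second says that a kernel of finite rank cannot be flat at equal times without vanishing somewhere.

\begin{lemma}\label{lem:flat}
Let $I$ be an open interval and $B,B'\subset\R^d$ open balls. Let $\Gamma(z,w)$ be smooth on $(I\times B)\times(I\times B')$, with all derivatives vanishing where $t=s$. Suppose the bilinear form $\iint\varphi(z)\Gamma(z,w)\psi(w)\,dz\,dw$ on test functions has finite rank. Then $\Gamma=0$ on $(I'\times B)\times(I'\times B')$ for some nonempty open interval $I'\subset I$.
\end{lemma}

\section{Problem Formulation}\label{sec:problem}

\subsection{The Game in Feedback Policies}

We treat classical and exploratory games together. At each instant player $i$ takes a decision in a nonempty convex open subset $\Theta^i$ of an affine space modeled on a Banach space $E^i$. Put $\Theta=\prod_i\Theta^i$ and $E=\prod_iE^i$, and regard $E^i$ as a subspace of $E$. A subset of $\Theta$ is \emph{inner} if it is bounded and its $r$-neighborhood lies in $\Theta$ for some $r>0$; the same term is used for $\Theta^i$.

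The data are a drift $b$, a symmetric covariance matrix $a$ and a vector of running rewards $F=(F^1,\ldots,F^N)$ on $Q\times\Theta$, together with terminal rewards $g:\R^d\to\R^N$. The following conditions hold throughout.

\begin{assumption}\label{ass:reg}
The functions $a,b,F,g$ are smooth and have the following properties.
\begin{enumerate}
\item For every inner set $C$, the matrix $a$ is uniformly elliptic on $Q\times C$. On that set $a$, $b$ and each of their derivatives are bounded, while $F$, $g$ and each of their derivatives are bounded by a polynomial in $|x|$.
\item For every $z$, the map $(a,b,F)(z,\cdot)$ is real analytic on each finite-dimensional affine slice of $\Theta$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:active}
For each $i$ there are $x$ and $\theta^{-i}$ such that $\theta^i\mapsto(a,b)(0,x,\theta^i,\theta^{-i})$ is not constant.
\end{assumption}

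For time-homogeneous dynamics, Assumption~\ref{ass:active} says only that each player has some effect on the state.

A \emph{policy} of player $i$ is a smooth map $\pi^i:Q\to\Theta^i$ with inner range and bounded derivatives. We denote the set of policies by $\Pi^i$ and put $\Pi=\prod_i\Pi^i$. Write $\cL^\theta=b(z,\theta)\cdot\nabla_x+\frac12a(z,\theta):D_x^2$. Under $\pi\in\Pi$ the state has generator $\cL^{\pi(z)}$, and the vector of values is
\[
V^\pi(z)=\E_z^\pi\bigg[\int_t^TF(s,X_s,\pi(s,X_s))\,ds+g(X_T)\bigg].
\]
Fix $x_0\in\R^d$. Player $i$ maximizes the $i$th component of $J(\pi)=V^\pi(0,x_0)$. In a \emph{classical game}, $\Theta^i\subset\R^{m_i}$ and the decision is the control itself.

\subsection{Exploratory Formulation}

Let $U$ be the closure of a nonempty bounded open subset of a Euclidean space, or a finite set with counting measure and at least two points. Let $\Theta^i$ be the set of continuous, strictly positive probability densities on $U$. Then $E^i$ is the space of continuous functions with integral zero. Given primitive coefficients $b_0,\sigma_0,f^i$ on $Q\times U^N$, put $\theta(du)=\prod_j\theta^j(u^j)du^j$ and
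\begin{gather*}
b=\int b_0\,\theta(du),\qquad a=\int\sigma_0\sigma_0^\intercal\,\theta(du),\\
F^i=e^{-\beta^it}\Big(\int f^i\,\theta(du)-\gamma^i\int_U\theta^i\log\theta^i\,du^i\Big).
\end{gather*}
The terminal discount factor is absorbed in $g^i$. We call this an \emph{exploratory game} when all $\gamma^i$ are positive; it is the model of \cite{WZZ20,Liu26} with compact actions.

Part (1) of Assumption~\ref{ass:reg} follows from the corresponding conditions on the primitive coefficients and their $(t,x)$-derivatives, uniformly in $u$. Part (2) is automatic, so continuity in $u$ is enough. Assumption~\ref{ass:active} means that $(b_0,\sigma_0\sigma_0^\intercal)(0,\cdot,\cdot)$ depends on each $u^i$.

\subsection{Restrictions and the Payoff Span}

The games studied below are obtained by limiting the available policies.

\begin{definition}
A \emph{menu} of player $i$ is a nonempty finite subset of $\Pi^i$. A \emph{finite restriction} is the normal-form game with payoff $J$ on a product of menus. The \emph{payoff span} is
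\[
L=\operatorname{span}\{J(\pi)-J(\pi'):\pi,\pi'\in\Pi\}\subset\R^N.
\]
\end{definition}

Thus $\lambda\perp L$ exactly when $\lambda\cdot J$ is constant. The game is constant-sum when $(1,\ldots,1)\perp L$. The inclusion $L\subset\R\omega$ means that $J=c+\omega\Phi$ for a scalar function $\Phi$ on $\Pi$. If this holds with all $\omega_i\ge0$, we call the game a \emph{weighted team}. We fix an orthonormal basis $(e_j)$ of $L$.

\section{Variations of the Policy}\label{sec:var}

\subsection{First and Second Variations}

Let $\cH$ be the span of the functions $\varphi v$ with $\varphi\in C_c^\infty(Q^\circ)$ and $v\in E$. Let $\cH^i$ be the subspace obtained with $v\in E^i$. For $h\in\cH$ we write $\partial_h$ for the derivative along $\pi+\eta h$ at $\eta=0$. By (F2), such derivatives exist to all orders and commute. Every derivative of $J$ of positive order lies in $L$.

Fix $\pi\in\Pi$, let $p$ be its transition density, and put $m=p((0,x_0),\cdot)$. For $v\in E$ define
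\begin{gather*}
\cD_v=\partial_\theta b(z,\pi(z))[v]\cdot\nabla_x+\tfrac12\partial_\theta a(z,\pi(z))[v]:D_x^2,\\
q_v(z)=\cD_vV^\pi(z)+\partial_\theta F(z,\pi(z))[v],\qquad P_v(z,w)=\big(\cD_vp(\cdot,w)\big)(z).
\end{gather*}
The vector $q_v\in\R^N$ lists the marginal advantages of $v$ for all players. We write $q_v^\pi$ when the profile needs to be shown. The next formulas are versions of the policy derivatives in \cite{JZ22,GuoZhang23}.

\begin{lemma}\label{lem:var}
Let $h=\varphi v$ and $\rho=\psi v'$, with $\varphi,\psi\in C_c^\infty(Q^\circ)$. Then
\begin{equation}\label{eq:first}
\partial_\rho V^\pi(z)=\int p(z,w)\psi(w)q_{v'}(w)\,dw,\qquad \partial_\rho J=\int m\,\psi\,q_{v'}.
\end{equation}
If the supports of $\varphi$ and $\psi$ are disjoint, then
\begin{multline}\label{eq:second}
\partial_h\partial_\rho J=\iint\varphi(z)\psi(w)\big[m(z)P_v(z,w)q_{v'}(w)\\
+m(w)P_{v'}(w,z)q_v(z)\big]\,dz\,dw.
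\end{multline}
If $f\in C_c^\infty(Q^\circ)$ and the supports of $\varphi$ and $f$ are disjoint, then
\begin{equation}\label{eq:density}
\partial_h\int mf=\iint\varphi(z)m(z)P_v(z,w)f(w)\,dz\,dw.
\end{equation}
\end{lemma}

\begin{proof}
Differentiating the evaluation equation in (F2) gives
\[
(\partial_t+\cL^\pi)\partial_\rho V^\pi+\psi q_{v'}=0
\]
with zero terminal value. This proves \eqref{eq:first}. Differentiate once more. The terms containing $\varphi\psi$ vanish, and we obtain
\[
(\partial_t+\cL^\pi)\partial_h\partial_\rho V^\pi+\varphi\,\cD_v\partial_\rho V^\pi+\psi\,\cD_{v'}\partial_hV^\pi=0.
\]
Insert \eqref{eq:first} and differentiate under the integral sign, which (F1) permits because the supports are disjoint. This proves \eqref{eq:second}. Formula \eqref{eq:density} is \eqref{eq:first} for the running reward $f$ and zero terminal reward.
\end{proof}

Since $m>0$ and $\partial_\rho J\in L$, formula \eqref{eq:first} shows that $q_v(z)\in L$ for all $z\in Q^\circ$ and $v\in E$.

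We say that $v$ is \emph{effective at $z$} if some coefficient of $\cD_v$ is nonzero at $z$. Effective perturbations made at different places can be told apart in every later region.

\begin{lemma}\label{lem:indep}
Let $v$ be effective at distinct points $z_l=(t,x_l)$, $1\le l\le n$, with a common time $t<T$. Then the functions $P_v(z_l,\cdot)$ are linearly independent on every nonempty open subset of $(t,T)\times\R^d$.
\end{lemma}

\begin{proof}
A combination $\sum_lc_lP_v(z_l,\cdot)$ is a forward solution on $(t,T)$. If it vanishes on an open set, it is zero by (F3). Integrate it against $f\in C_c^\infty(\R^d)$ at time $s$ and let $s\downarrow t$. By (F2), $\sum_lc_l(\cD_vf)(z_l)=0$. The gradients and Hessians of $f$ at the points $x_l$ are arbitrary, so every $c_l$ is zero.
\end{proof}

\subsection{Identification of the Payoff Span}

By a \emph{neighborhood} we mean a set $\cN=\{\pi\in\Pi:\|\pi-\pi^*\|<r\}$, where $\pi^*\in\Pi$ and $r$ is so small that the $r$-neighborhood of the range of $\pi^*$ is inner. The space $L$ is defined globally, but it can be detected to first order in every neighborhood.

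\begin{proposition}\label{prop:span}
Every neighborhood $\cN$ contains a profile $\pi$ for which the vectors $q_v^\pi(w)$, $w\in Q^\circ$, $v\in E$, span $L$. Moreover, $\lambda\perp L$ if and only if there is a smooth function $W$, with polynomially bounded derivatives, such that
\begin{equation}\label{eq:shaping}
\partial_tW+\cL^\theta W+\lambda\cdot F(z,\theta)=0\ \text{ on }Q\times\Theta,\qquad W(T,\cdot)=\lambda\cdot g.
\end{equation}
In an exploratory game, $L=\R^N$.
\end{proposition}

\begin{proof}
By It\^o's formula, \eqref{eq:shaping} gives $\lambda\cdot J\equiv W(0,x_0)$, and hence $\lambda\perp L$.

Let $S(\pi)\subset L$ be the span of the vectors $q_v^\pi(w)$. Choose $\pi\in\cN$ for which $S=S(\pi)$ has the largest dimension, and choose a basis of $S$ of the form $q^\pi_{u_l}(w_l)$. Put
\[
H(z,\theta)=\cL^\theta V^\pi(z)+F(z,\theta).
\]
Fix $w=(s,y)\in Q^\circ$ whose time differs from those of the $w_l$. For $v\in E$ consider the spike variations
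\[
\pi_n(t,x)=\pi(t,x)+\chi(n(t-s))\,\chi_1(x)\,v.
\]
Here $\chi$ and $\chi_1$ are smooth, compactly supported and $[0,1]$-valued, with $\chi(0)=\chi_1(y)=1$. If $|v|$ is small, all $\pi_n$ lie in $\cN$. It\^o's formula gives
\[
(V^{\pi_n}-V^\pi)(z)=\int_t^T\E_z^{\pi_n}[\Delta_n(t',X_{t'})]\,dt',\qquad \Delta_n=H(\cdot,\pi_n)-H(\cdot,\pi).
\]
The function $\Delta_n$ has compact support and vanishes outside a time interval of length $O(1/n)$. Its spatial derivatives, and those of the coefficients under $\pi_n$, are bounded uniformly in $n$. By (F2), $V^{\pi_n}-V^\pi$ tends to zero together with its first two spatial derivatives. Hence, for every $v'\in E$,
\[
q^{\pi_n}_{u_l}(w_l)\to q^\pi_{u_l}(w_l),\qquad q^{\pi_n}_{v'}(w)\to\partial_\theta H(w,\pi(w)+v)[v'].
\]
The last limit lies in $S$, since otherwise $\dim S(\pi_n)>\dim S$ for large $n$.

Now let $\lambda\perp S$. We have shown that $\lambda\cdot H(w,\cdot)$ is constant near $\pi(w)$. By analyticity and convexity it is constant on $\Theta$, and by continuity this holds for every $w\in Q$. The evaluation equation for $\pi$ then shows that $W=\lambda\cdot V^\pi$ satisfies \eqref{eq:shaping}. Thus $\lambda\perp L$. This proves both $S=L$ and the stated equivalence.

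In an exploratory game, every term of \eqref{eq:shaping} is affine in $\theta^i$ except $-\lambda_i\gamma^ie^{-\beta^it}\int\theta^i\log\theta^i$. Strict concavity of the entropy forces $\lambda_i=0$ for every $i$.
\end{proof}

Equation \eqref{eq:shaping} says that the combined reward $\lambda\cdot(F,g)$ is a shaping term in the sense of \cite{Ng99}.

\subsection{Choice of the Base Profile}

The construction needs a period in which all players are effective and one player can move the payoff vector in every direction of $L$.

\begin{lemma}\label{lem:base}
Let $\pi^\circ\in\Pi$ and $0<\delta<T$. There are $\pi\in\Pi$ with $\|\pi-\pi^\circ\|<\delta$, a nonempty open interval $I\subset(0,\delta)$, open balls $B_i\subset\R^d$ and vectors $v_i\in E^i$ such that
\begin{enumerate}
\item $v_i$ is effective at every point of $I\times B_i$, for each $i$;
\item for each $t\in I$, the vectors $q_{v_1}(t,y)$, $y\in B_1$, span $L$.
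\end{enumerate}
\end{lemma}

\begin{proof}
The condition in Assumption~\ref{ass:active} is open in $x$. We can therefore choose distinct points $x_i$, together with $\theta_i\in\Theta$ and $v_i\in E^i$, such that $\partial_\theta(a,b)(0,x_i,\theta_i)[v_i]\ne0$. This derivative is analytic along the segment from $\pi^\circ(0,x_i)$ to $\theta_i$. It is thus nonzero at points of the segment arbitrarily close to $\pi^\circ(0,x_i)$. Small changes of $\pi^\circ$ near the points $x_i$ give a profile under which each $v_i$ is effective at $(0,x_i)$. By continuity, there are $\delta'\in(0,\delta)$, balls $B_i$ and a neighborhood $\cN$ of this profile with the following property: every member of $\cN$ is within $\delta$ of $\pi^\circ$ and makes each $v_i$ effective on $[0,\delta']\times B_i$.

By Proposition~\ref{prop:span}, choose $\pi\in\cN$ and a basis $q_{u_l}(w_l)$ of $L$. Take $t_0\in(0,\delta')$ smaller than the times of all the $w_l$. Let $\cX$ consist of the elements of $\cH$ supported in $(t_0,T)\times\R^d$. For $\lambda\in L$ define $T_\lambda:\cX\to C(\overline B_1)$ by $T_\lambda\rho=\lambda\cdot\partial_\rho q_{v_1}(t_0,\cdot)$. By \eqref{eq:first},
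\[
T_\lambda(\psi u_l)(x)=\int P_{v_1}((t_0,x),w)\,\psi(w)\,\lambda\cdot q_{u_l}(w)\,dw.
\]
If $\lambda\ne0$, then for some $l$ the factor $\lambda\cdot q_{u_l}$ has no zero near $w_l$. Lemma~\ref{lem:indep} shows that the functionals $\rho\mapsto T_\lambda\rho(x)$, $x\in B_1$, are linearly independent. Hence $T_\lambda$ has infinite rank.

Let $\cY_0$ be the span of the functions $e_j\cdot q^\pi_{v_1}(t_0,\cdot)$. Lemma~\ref{lem:amitsur} gives $\rho$ for which the $T_{e_j}\rho$ are independent modulo $\cY_0$. In $C(\overline B_1)/\cY_0$,
\[
\eta^{-1}e_j\cdot q_{v_1}^{\pi+\eta\rho}(t_0,\cdot)\longrightarrow T_{e_j}\rho\qquad(\eta\to0).
\]
For small $\eta\ne0$ the coordinates of the $L$-valued function $q_{v_1}^{\pi+\eta\rho}(t_0,\cdot)$ are therefore independent, so its values on $B_1$ span $L$. Replace $\pi$ by $\pi+\eta\rho\in\cN$ and take for $I$ a small interval around $t_0$.
\end{proof}

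\section{Universality}\label{sec:univ}

\subsection{Payoff-Neutral Signals}

Fix $\pi,I,B_i,v_i$ as in Lemma~\ref{lem:base}. For integers $n_i\ge0$ put $K=\prod_i\{0,\ldots,n_i\}$. Given variations $h^i_1,\ldots,h^i_{n_i}\in\cH^i$ and $k\in K$, write
\[
\partial_k=\prod_{i:\,k_i\ne0}\partial_{h^i_{k_i}},\qquad |k|=\#\{i:k_i\ne0\}.
\]
We construct variations whose mixed effects on the payoffs all vanish, while one further variation can adjust these effects independently.

\begin{proposition}\label{prop:signals}
Each player $i$ has linearly independent variations $h^i_1,\ldots,h^i_{n_i}\in\cH^i$, supported in $I\times B_i$, such that $\partial_kJ(\pi)=0$ for all $k\in K\setminus\{0\}$ and the linear map
\begin{equation}\label{eq:onto}
\cH\to L^K,\qquad\rho\mapsto\big(\partial_\rho\partial_kJ(\pi)\big)_{k\in K},
\end{equation}
is onto.
\end{proposition}

\begin{proof}
Choose $\tau_0<\tau_1<\cdots<\tau_N$ in $I$. Player $i$ will use the region $O_i=(\tau_{i-1},\tau_i)\times B_i$. Let $K_i$ be the set of $k\in K$ with $k_j=0$ for $j>i$. We choose the variations one player at a time, so that after stage $i$ the following statements hold.
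\begin{enumerate}
\item[(a$_i$)] $\partial_kJ=0$ for $k\in K_i\setminus\{0\}$.
\item[(b$_i$)] The functionals $\rho\mapsto e_j\cdot\partial_\rho\partial_kJ$ on $\cH$, indexed by $j$ and $k\in K_i$, are linearly independent.
\item[(c$_i$)] There are linearly independent forward solutions $m_k$ on $(\tau_i,T)$, $k\in K_i$, such that $\partial_k\int mf=\int m_kf$ for all $f\in C_c^\infty((\tau_i,T)\times\R^d)$.
\end{enumerate}
All derivatives and forward solutions refer to the fixed profile $\pi$. At stage $0$ we take $m_0=m$; statement (b$_0$) follows from \eqref{eq:first} and Lemma~\ref{lem:base}(2). Statements (a$_N$) and (b$_N$) give the vanishing and surjectivity claimed in the proposition.

Suppose stage $i-1$ is complete, and put $\cX=\{\varphi v_i:\varphi\in C_c^\infty(O_i)\}$. The variations already chosen vanish after $\tau_{i-1}$. They do not affect $P$ or $q$ at later times, since these functions depend only on the current and future policy. If $\varphi$, $\psi$ and $f$ are supported after $\tau_{i-1}$, the right sides of \eqref{eq:second} and \eqref{eq:density} are thus integrals of $m$ against test functions that the earlier variations leave unchanged. By (c$_{i-1}$), applying $\partial_k$ with $k\in K_{i-1}$ to these formulas just replaces $m$ by $m_k$.

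For $k\in K_{i-1}$ and $h=\varphi v_i\in\cX$, define
\begin{align*}
(T_kh)(w)&=\int\varphi(z)m_k(z)P_{v_i}(z,w)\,dz,&&w\in(\tau_i,T)\times\R^d,\\
(S_{j,k}h)(\rho)&=e_j\cdot\partial_\rho\partial_h\partial_kJ,&&\rho\in\cH.
\end{align*}
By (F1), $T_kh$ is a forward solution on $(\tau_i,T)$. By \eqref{eq:density}, it satisfies $\partial_h\partial_k\int mf=\int(T_kh)f$ for $f$ supported after $\tau_i$.

\emph{Step 1: every nontrivial combination $\sum_kc_kT_k$ has infinite rank.}
The forward solution $M=\sum_kc_km_k$ is nonzero by (c$_{i-1}$). By (F3), it has no zero on some open subset of $O_i$. Suppose the range of $\sum_kc_kT_k$ were finite-dimensional. It would then be closed under pointwise limits. Letting $\varphi$ approach a point mass shows that it contains $P_{v_i}(z,\cdot)$ for every $z$ in that open subset. This contradicts Lemma~\ref{lem:indep}.

\emph{Step 2: every nontrivial combination of the $S_{j,k}$ has infinite rank.}
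Such a combination corresponds to the bilinear form
\[
(h,\rho)\longmapsto\sum_{k\in K_{i-1}}\lambda_k\cdot\partial_\rho\partial_h\partial_kJ,
\]
where the $\lambda_k\in L$ are not all zero. Put $M=\sum_km_k\lambda_k$. This $L$-valued function is nonzero by (c$_{i-1}$), and its coordinates are forward solutions. By (F3), $M(t_1,x_1)\ne0$ at some point of $O_i$. Lemma~\ref{lem:base}(2) gives $y_1$ with $M(t_1,x_1)\cdot q_{v_1}(t_1,y_1)\ne0$, and by continuity we may take $y_1\ne x_1$. Choose an open interval $I_1\subset(\tau_{i-1},\tau_i)$ around $t_1$, a ball $B\subset B_i$ around $x_1$ and a ball $B'$ around $y_1$. Take them so small that $\overline B\cap\overline{B'}=\emptyset$ and
\begin{equation}\label{eq:nonzero}
M(z)\cdot q_{v_1}(w)\ne0\qquad\text{for }z\in I_1\times B,\ w\in I_1\times B'.
\end{equation}
Restrict the form to $h=\varphi v_i$ and $\rho=\psi v_1$, with $\varphi$ supported in $I_1\times B$ and $\psi$ in $I_1\times B'$. By \eqref{eq:second}, its kernel is
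\[
\Gamma(z,w)=P_{v_i}(z,w)\,M(z)\cdot q_{v_1}(w)+P_{v_1}(w,z)\,M(w)\cdot q_{v_i}(z).
\]
By (F1), this kernel is smooth and all its derivatives vanish where $t=s$.

If the form had finite rank, Lemma~\ref{lem:flat} would give an open interval $I'\subset I_1$ with $\Gamma=0$ on $(I'\times B)\times(I'\times B')$. Fix $z\in I'\times B$. For $s>t$ the second term of $\Gamma$ is zero. By \eqref{eq:nonzero}, $P_{v_i}(z,\cdot)$ would vanish on the nonempty open set $\{w\in I'\times B':s>t\}$. This contradicts Lemma~\ref{lem:indep}.

\emph{Step 3: choice of the variations.}
The subspace
\[
\cX_0=\{h\in\cX:\partial_h\partial_kJ=0\text{ for all }k\in K_{i-1}\}
\]
has finite codimension. By (F3), the $m_k$ with $k\in K_{i-1}$ remain independent on $(\tau_i,T)\times\R^d$. Choose $h^i_1,\ldots,h^i_{n_i}\in\cX_0$ successively by Lemma~\ref{lem:amitsur}, applied to both families $(T_k)$ and $(S_{j,k})$. When choosing $h^i_l$, use the following spaces $\cY_0$. For the first family, take the span of the $m_k$ and of the $T_kh^i_{l'}$ with $l'<l$. For the second, take the span of the functionals in (b$_{i-1}$) and of the $S_{j,k}h^i_{l'}$ with $l'<l$.

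Membership in $\cX_0$ gives (a$_i$). The second family gives (b$_i$). The first gives (c$_i$), the new forward solutions being the $T_kh^i_l$. Finally, the $h^i_l$ are independent because their images under $T_0$ are.
\end{proof}

\subsection{Realization of Arbitrary Games}

A rescaled implicit function argument turns these infinitesimal signals into exact identities.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:reg} and~\ref{ass:active} hold. Fix $\pi^\circ\in\Pi$ and $0<\delta<T$.
\begin{enumerate}
\item Let $K=\prod_i\{0,\ldots,n_i\}$ and let $G:K\to L$ be arbitrary. There is $c\in\R^N$ such that, for every sufficiently small $\varepsilon>0$, each player has distinct policies $\pi^i_0,\ldots,\pi^i_{n_i}$ with
\[
J(\pi^1_{k_1},\ldots,\pi^N_{k_N})=c+\varepsilon G(k)\qquad\text{for all }k\in K.
\]
\item Let $Z=\prod_iZ^i$, where $Z^i\subset\R^{d_i}$ is a closed ball centered at $0$ and $d_i\ge0$. Let $G:\prod_i\R^{d_i}\to L$ be smooth, and let $\nu\in\mathbb N$. There is $c\in\R^N$ such that, for every sufficiently small $\varepsilon>0$, there are families $(\pi^i_{\xi^i})_{\xi^i\in Z^i}$ in $\Pi^i$ with
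\[
\big\|\varepsilon^{-1}\big(J(\pi^1_{\xi^1},\ldots,\pi^N_{\xi^N})-c\big)-G(\xi)\big\|_{C^\nu(Z)}<\delta.
\]
Each map $\xi^i\mapsto\pi^i_{\xi^i}$ is a polynomial embedding into a finite-dimensional affine space.
\end{enumerate}
In both parts every profile used is within $\delta$ of $\pi^\circ$, and the policies of each player coincide outside a compact subset of $(0,\delta)\times\R^d$. In an exploratory game the conclusions hold for all $\R^N$-valued $G$.
\end{theorem}

\begin{proof}
We first give an interpolation argument common to both parts. For each $i$, let $\Lambda^i_0$ be evaluation at $0$ of a smooth function of $\xi^i$. Let $\Lambda^i_1,\ldots,\Lambda^i_{n_i}$ be finite linear combinations of values and derivatives at given points, and let $f^i_1,\ldots,f^i_{n_i}$ be polynomials. Assume that
\begin{equation}\label{eq:dual}
\Lambda^i_l1=0,\qquad f^i_l(0)=0,\qquad\Lambda^i_lf^i_{l'}=\mathbf 1_{\{l=l'\}}\qquad(l,l'\ge1).
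\end{equation}
For $k\in K$ put $\Lambda_k=\Lambda^1_{k_1}\otimes\cdots\otimes\Lambda^N_{k_N}$.

Take $\pi$ from Lemma~\ref{lem:base} and the $h^i_l$ from Proposition~\ref{prop:signals}, and put $c=J(\pi)$. Choose a finite-dimensional subspace $R\subset\cH$ that \eqref{eq:onto} maps isomorphically onto $L^K$. For $\eta\in\R$ and $\rho=(\rho^1,\ldots,\rho^N)\in R$ define
\begin{equation}\label{eq:family}
\pi^i[\xi^i;\eta,\rho]=\pi^i+\rho^i+\eta\,h^i(\xi^i),\qquad h^i(\xi^i)=\sum_{l=1}^{n_i}f^i_l(\xi^i)h^i_l.
\end{equation}
Let $\xi$ range over a fixed bounded open set containing the points used by the $\Lambda_k$. For small $(\eta,\rho)$ all these profiles belong to $\Pi$ and are within $\delta$ of $\pi^\circ$. The functions
\[
A_k(\eta,\rho)=\Lambda_k\big(J(\pi[\,\cdot\,;\eta,\rho])-c\big)
\]
are smooth and take values in $L$.

Fix $k\ne0$ and expand $J(\pi[\xi;\eta,\rho])$ in powers of $\eta$. The coefficient of $\eta^j$ is
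\[
\frac1{j!}\Big(\sum_i\partial_{h^i(\xi^i)}\Big)^jJ(\pi+\rho).
\]
By \eqref{eq:dual}, $\Lambda_k$ annihilates every term that omits some player $i$ with $k_i\ne0$. All coefficients with $j<|k|$ are therefore annihilated. For $j=|k|$ the surviving terms contain each such player exactly once, and their total contribution is $\partial_kJ(\pi+\rho)$. By Taylor's formula, $\Psi_k=\eta^{-|k|}A_k$ extends smoothly to $\eta=0$, with
\[
\Psi_k(0,\rho)=\partial_kJ(\pi+\rho).
\]
For $k=0$ put $\Psi_0=A_0$, so that $\Psi_0(0,\rho)=J(\pi+\rho)-c$.

By Proposition~\ref{prop:signals}, the map $\Psi=(\Psi_k)_{k\in K}$ vanishes at $(0,0)$, and $\partial_\rho\Psi(0,0):R\to L^K$ is invertible. The implicit function theorem gives arbitrarily small $\eta\ne0$ and $\rho_0\in R$ for which $\Psi(\eta,\rho_0)=0$ and $\partial_\rho\Psi(\eta,\rho_0)$ is invertible. Fix them. Since $\eta\ne0$, the same two statements hold for $A=(A_k)$. The inverse function theorem now gives a smooth map $\zeta\mapsto\rho(\zeta)$, defined near $0\in L^K$, such that $\rho(0)=\rho_0$ and
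\begin{equation}\label{eq:interp}
\Lambda_k\big(J(\pi[\,\cdot\,;\eta,\rho(\zeta)])-c\big)=\zeta_k\qquad\text{for all }k\in K.
\end{equation}

(1) Take $\xi^i\in\R$ and $\Lambda^i_lf=f(l)-f(0)$. Let $f^i_l$ be the Lagrange polynomial of the node $l$ among $0,\ldots,n_i$. Then \eqref{eq:dual} holds, and the $\Lambda_k$ determine the values of a function on $K$. For small $\varepsilon$ put $\zeta_k=\varepsilon\Lambda_kG$ and $\pi^i_l=\pi^i[l;\eta,\rho(\zeta)]$. Equation \eqref{eq:interp} gives the required identity. The policies are distinct because $\eta\ne0$ and the $h^i_l$ are independent.

(2) Choose an $L$-valued polynomial $G_0$ with $\|G-G_0\|_{C^\nu(Z)}<\delta/2$, and let $n\ge1$ bound its degree. Let the $f^i_l$ be the monomials in $\xi^i$ of degrees $1,\ldots,n$, and let the $\Lambda^i_l$ extract the corresponding Taylor coefficients at $0$. Write $\varepsilon=r^{n+1/2}$ and put
\[
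\zeta_k=\Lambda_k\big(\varepsilon G_0(\cdot/r)\big)=O(r^{1/2}).
\]
For small $r$, \eqref{eq:interp} shows that
\[
\mathcal E_r(\xi)=J(\pi[\xi;\eta,\rho(\zeta)])-c-\varepsilon G_0(\xi/r)
\]
vanishes at $0$ together with its derivatives of order at most $n$. Its derivatives of higher order are those of the first term, and they are bounded near $0$ uniformly in $r$. Hence $\|\mathcal E_r(r\,\cdot)\|_{C^\nu(Z)}=O(r^{n+1})$. The families
\begin{equation}\label{eq:scaled}
\pi^i_{\xi^i}=\pi^i[r\xi^i;\eta,\rho(\zeta)]
\end{equation}
therefore satisfy $\varepsilon^{-1}(J(\pi_\xi)-c)=G_0+O(r^{1/2})$ in $C^\nu(Z)$. They are embeddings because the $h^i_l$ are independent and the $f^i_l$ include the coordinate functions.

In both parts, two policies of player $i$ differ by a combination of the $h^i_l$, which are compactly supported in $I\times B_i$. The assertion on exploratory games follows from Proposition~\ref{prop:span}.
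\end{proof}

The space $L$ cannot be enlarged, since every restriction takes values in a translate of it. The conclusion also depends on both features of the model.

\begin{remark}
If no player affects the dynamics, then $J(\pi)=\int m(z)F(z,\pi(z))\,dz$ up to a constant, with $m$ fixed. An exact potential for the running rewards then passes to every restriction, although $L$ may equal $\R^N$. If the dynamics are decoupled and each policy observes only the player's own state, there are again potential games that are not teams \cite[Thm.~3.1]{GuoZhang23}. Thus neither Assumption~\ref{ass:active} nor feedback on the common state can simply be omitted.
\end{remark}

\section{Compatibility in Strategy Space}\label{sec:compat}

\subsection{Properties Inherited by Restrictions}

Theorem~\ref{thm:main} reduces questions about all finite restrictions to linear algebra in $\R^N$.

\begin{corollary}\label{cor:classes}
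Let $\mathcal C$ be a class of finite $N$-player games that is invariant under relabeling of strategies and under the maps $G\mapsto c+\varepsilon G$, $\varepsilon>0$. All finite restrictions belong to $\mathcal C$ if and only if $\mathcal C$ contains every finite $L$-valued game. In particular:
\begin{enumerate}
\item Either the game is a weighted team, or it has a matching-pennies restriction near every profile. Every finite restriction has a pure equilibrium in the first case, and not in the second.
\item The game has an ordinal potential on $\Pi$ if and only if $L\subset\R\omega$ for some $\omega$ with positive entries. It has an exact potential if and only if $L\subset\R(1,\ldots,1)$.
\item If $J^i$ is not constant, then on some finite restriction it is not a sum of terms each of which omits a player. For $N\ge3$, all finite restrictions are polymatrix games only if $J$ is constant.
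\end{enumerate}
\end{corollary}

\begin{proof}
The general statement follows from Theorem~\ref{thm:main}(1) and the definition of $L$. For $\omega\in L$ and $i\ne j$ consider
\begin{equation}\label{eq:pennies}
G(k)=(-1)^{k_i+k_j}\omega,\qquad k_i,k_j\in\{0,1\},
\end{equation}
where the remaining players have one strategy each.

(1) In a weighted team, a maximizer of $\Phi$ on the menus is an equilibrium. In any other game, $L$ contains a vector with $\omega_i>0>\omega_j$ for some $i,j$. This is clear when $\dim L=1$. When $\dim L\ge2$, some projection of $L$ onto two coordinates is surjective. For this $\omega$, the game \eqref{eq:pennies} is matching pennies.

(2) If $J=c+\omega\Phi$ with all $\omega_i>0$, then $\Phi$ is an ordinal potential. Otherwise $L$ contains a vector with $\omega_i>0\ge\omega_j$. The game \eqref{eq:pennies} then has a four-cycle along which $i$ gains strictly and $j$ does not lose, which excludes an ordinal potential. An exact potential requires the mixed differences of $G^i$ and $G^j$ in \eqref{eq:pennies} to agree, that is, $\omega_i=\omega_j$. The converse is immediate.

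(3) Take $\omega\in L$ with $\omega_i\ne0$ and $G(k)=\omega\prod_jk_j$ on $\{0,1\}^N$. The $N$-fold mixed difference of $G^i$ is nonzero.
\end{proof}

The statement on exact potentials is a nonlinear counterpart of \cite[Prop.~4.8]{GuoZhang23}.

\subsection{Gibbs Responses to Complete Policies}

Given menus $\mathcal M^i$ and temperatures $\vartheta^i>0$, the Gibbs response of player $i$ to the complete policies of the others is
\[
\mu^i(\pi^i\mid\pi^{-i})=\frac{\exp\{J^i(\pi^i,\pi^{-i})/\vartheta^i\}}{\sum_{\hat\pi^i\in\mathcal M^i}\exp\{J^i(\hat\pi^i,\pi^{-i})/\vartheta^i\}}.
\]
As in \cite{ArnoldPress89,Liu26}, the responses are \emph{compatible} if they are the full conditionals of a positive joint law.

\begin{corollary}\label{cor:compat}
The responses are compatible for all menus if and only if $L\subset\R(\vartheta^1,\ldots,\vartheta^N)$. In an exploratory game this fails for every choice of temperatures. In such a game, every system of $N$ positive full conditionals on a finite product set is the system of Gibbs responses for suitable menus and a suitable common temperature.
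\end{corollary}

\begin{proof}
A positive law has the conditionals $\mu^i$ exactly when its logarithm is an exact potential for the payoffs $J^i/\vartheta^i$. The first assertion follows from \eqref{eq:pennies}, as in the proof of Corollary~\ref{cor:classes}(2). In an exploratory game $L=\R^N$. Given positive conditionals $\hat\mu^i$, apply Theorem~\ref{thm:main}(1) to $G^i(k)=\log\hat\mu^i(k_i\mid k_{-i})$ and take $\vartheta^i=\varepsilon$.
\end{proof}

For example, let $dX^i_t=u^i_t\,dt+dW^i_t$ with $U=[-1,1]$, and let the rewards of player $i$ depend only on $(x^i,u^i)$. The time-local responses of this decoupled game are compatible \cite[Thm.~12]{Liu26}. Its responses in strategy space nevertheless exhibit every finite pattern of incompatibility.

\section{Policy-Gradient Dynamics}\label{sec:pg}

By a \emph{smooth policy class} for player $i$ we mean a smooth map $\xi^i\mapsto\pi^i_{\xi^i}$ from a Euclidean ball into a finite-dimensional affine slice of $\Pi^i$. Independent policy gradient is the flow
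\begin{equation}\label{eq:pg}
\dot\xi^i=\nabla_{\xi^i}J^i(\pi_\xi),\qquad i=1,\ldots,N.
\end{equation}
The factor $\varepsilon$ in Theorem~\ref{thm:main} changes only the speed of this flow.

\begin{theorem}\label{thm:pg}
Suppose Assumptions~\ref{ass:reg} and~\ref{ass:active} hold.
\begin{enumerate}
\item If the game is a weighted team, then \eqref{eq:pg} has a strict Lyapunov function for all smooth policy classes. Otherwise, near every profile, there are smooth policy classes on which \eqref{eq:pg} has a hyperbolic attracting periodic orbit. It suffices that two players each train one scalar parameter.
\item Suppose $L=\R^N$, as in every exploratory game. Let $Y$ be a smooth vector field on $\R^N$, and let $\nu\in\mathbb N$ and $\delta>0$. Near every profile there are smooth policy classes, with one scalar parameter per player, for which a positive constant multiple of the vector field in \eqref{eq:pg} is within $\delta$ of $Y$ in $C^\nu([-1,1]^N)$.
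\end{enumerate}
\end{theorem}

\begin{proof}
(1) If $J=c+\omega\Phi$ with all $\omega_i\ge0$, then $\dot\xi^i=\omega_i\nabla_{\xi^i}\Phi$. Hence $\frac d{dt}\Phi=\sum_i\omega_i|\nabla_{\xi^i}\Phi|^2$, which is positive unless $\dot\xi=0$.

Otherwise choose $\omega\in L$ with $\omega_i>0>\omega_j$, and put
\[
G(\xi^i,\xi^j)=\Big(\xi^i\xi^j+\tfrac12(\xi^i)^2-\tfrac1{12}(\xi^i)^4\Big)\omega.
\]
Gradient play in $G$ is
\[
\dot\xi^i=\omega_i\big(\xi^j+\xi^i-\tfrac13(\xi^i)^3\big),\qquad\dot\xi^j=\omega_j\xi^i.
\]
This is the van der Pol equation $\ddot\xi^i-\omega_i(1-(\xi^i)^2)\dot\xi^i+|\omega_i\omega_j|\xi^i=0$ in Li\'enard form. Its limit cycle is hyperbolic and attracting, so it persists under $C^1$-small perturbations. Apply Theorem~\ref{thm:main}(2) with $\nu=2$ on a square that contains the cycle in its interior.

(2) Put $G^i(\xi)=\int_0^{\xi^i}Y^i(u,\xi^{-i})\,du$, so that $\partial_{\xi^i}G^i=Y^i$. Apply Theorem~\ref{thm:main}(2) with $\nu+1$ in place of $\nu$.
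\end{proof}

Hyperbolic invariant sets persist under $C^1$-small perturbations. Every exploratory game with at least three players therefore has policy classes on which policy gradient contains a suspended horseshoe. Passing to natural gradients does not remove these phenomena.

\begin{remark}
In an exploratory game with scalar parameters, natural policy gradient divides the $i$th equation of \eqref{eq:pg} by the Fisher information
\[
\mathcal I^i(\xi)=\E^{\pi_\xi}\int_0^T\int_U\frac{(\partial_{\xi^i}\pi^i_{\xi^i})^2}{\pi^i_{\xi^i}}(u;t,X_t)\,du\,dt.
\]
For the families \eqref{eq:scaled}, $r^{-1}\partial_{\xi^i}\pi^i_{\xi^i}$ tends to $\eta$ times the variation attached to the linear monomial. By (F2), $r^{-2}\mathcal I^i$ tends in every $C^\nu$ norm to a constant $\kappa_i>0$. This constant depends on the degree bound $n$ but not otherwise on $G_0$. The cycle in part (1) persists with $\omega_i/\kappa_i$ and $\omega_j/\kappa_j$ in place of $\omega_i$ and $\omega_j$. Part (2) holds after $G_0^i$ is replaced by $\kappa_iG_0^i$.
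\end{remark}

\section{Concluding Remarks}\label{sec:concl}

Static games admit many classes between common interest and arbitrary interaction. When all players influence and observe a nondegenerate diffusion, the finite restrictions of the game are determined, up to scale, by one subspace of $\R^N$. Individual entropy bonuses make this subspace as large as possible. The time-local compatibility of \cite{Liu26} therefore has no extension to all feedback policies.

The theorem has three limits. First, it gives no lower bound for $\varepsilon$, so it does not exclude approximate potentials with a fixed positive error. Second, the policy classes are constructed for the purpose and are in general nonlinear. The results rule out guarantees that hold uniformly over smooth policy classes, but they leave room for guarantees that use a particular class or the convex structure of $\Pi$. Third, the proof separates the players' signals in time. It does not apply to stationary policies in a discounted game, and we do not know whether universality holds there.

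\appendix
\section{Proofs of the Rank Lemmas}\label{app:rank}

\begin{proof}[Proof of Lemma~\ref{lem:amitsur}]
Infinite rank survives restriction to $\cX_0$ and passage to $\cY/\cY_0$. We may thus assume $\cX_0=\cX$ and $\cY_0=\{0\}$. Let $\mathcal T$ be the span of the $T_l$, which has dimension $n$. Choose $h$ for which $\mathcal Th$ has the largest dimension $n'$, and choose $S_1,\ldots,S_{n'}\in\mathcal T$ so that the $S_lh$ form a basis of $\mathcal Th$.

Suppose $n'<n$. Then $Sh=0$ for some nonzero $S\in\mathcal T$. Since $S$ has infinite rank, there is $h'$ with $Sh'\notin\mathcal Th$. For small $\eta\ne0$, the vectors $S_l(h+\eta h')$ and $\eta^{-1}S(h+\eta h')=Sh'$ are independent. This contradicts the choice of $h$, so $n'=n$.

For two families, take a suitable vector for each and consider a line through both. Along this line, independence for either family is guaranteed by the nonvanishing of a determinant, which is a nonzero polynomial in the parameter. All but finitely many points of the line serve both families.
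\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
The functions $\int\Gamma(\cdot,w)\psi(w)\,dw$ form a finite-dimensional space of smooth functions. This space is closed under pointwise limits, so it contains each $\Gamma(\cdot,w)$. Thus $\Gamma(z,w)=\alpha(z)\cdot\beta(w)$, where $\alpha$ is smooth with values in some $\R^n$. Put
\[
S(t)=\operatorname{span}\{\partial_t^l\alpha(t,x):l\ge0,\ x\in B\}\subset\R^n.
\]
Flatness of $\Gamma$ gives $\beta(s,y)\perp S(s)$ for all $(s,y)$.

Choose $t_1$ at which $\dim S(t_1)$ is largest. Choose functions $u_1(t),\ldots,u_{n'}(t)$ of the form $\partial_t^l\alpha(t,x)$ whose values at $t_1$ form a basis of $S(t_1)$. They remain independent on an open interval $I'$ around $t_1$, and by maximality they form a basis of $S(t)$ there. Each derivative $u_j'(t)$ lies in $S(t)$. Hence $u_j'=\sum_lc_{jl}u_l$ with continuous coefficients $c_{jl}$.

If $e\perp S(t_1)$, the functions $e\cdot u_j$ solve this linear system and vanish at $t_1$. They therefore vanish on $I'$. It follows that $S(t)=S(t_1)$ on $I'$. For $t,s\in I'$ we have $\alpha(t,x)\in S(s)$, and so $\Gamma(z,w)=0$.
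\end{proof}

\begin{thebibliography}{99}

\bibitem{Amitsur65} S.~A. Amitsur. Generalized polynomial identities and pivotal monomials. \emph{Trans. Amer. Math. Soc.}, 114:210--226, 1965.

\bibitem{Andrade21} G.~P. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. In \emph{Conference on Learning Theory}, 2021.

\bibitem{ArnoldPress89} B.~C. Arnold and S.~J. Press. Compatible conditional distributions. \emph{J. Amer. Statist. Assoc.}, 84:152--156, 1989.

\bibitem{Bik22} A. Bik, A. Danelon, J. Draisma, and R.~H. Eggermont. Universality of high-strength tensors. \emph{Vietnam J. Math.}, 50:557--580, 2022.

\bibitem{BowlingVeloso04} M. Bowling and M. Veloso. Existence of multiagent equilibria with limited agents. \emph{J. Artificial Intelligence Res.}, 22:353--384, 2004.

\bibitem{BresarSemrl99} M. Bre\v sar and P. \v Semrl. On locally linearly dependent operators and derivations. \emph{Trans. Amer. Math. Soc.}, 351:1257--1275, 1999.

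\bibitem{Friedman64} A. Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.

\bibitem{GuoLiMaheshwari23} X. Guo, X. Li, C. Maheshwari, S. Sastry, and M. Wu. Markov $\alpha$-potential games. arXiv:2305.12553.

\bibitem{GuoZhang23} X. Guo and Y. Zhang. Towards an analytical framework for dynamic potential games. arXiv:2310.02259.

\bibitem{Hosseinirad23} S. Hosseinirad, G. Salizzoni, A.~A. Porzani, and M. Kamgarpour. On linear quadratic potential games. arXiv:2305.13476.

\bibitem{JZ22} Y. Jia and X.~Y. Zhou. Policy gradient and actor-critic learning in continuous time and space: Theory and algorithms. \emph{J. Mach. Learn. Res.}, 23(275):1--50, 2022.

\bibitem{JZ23} Y. Jia and X.~Y. Zhou. $q$-Learning in continuous time. \emph{J. Mach. Learn. Res.}, 24(161):1--61, 2023.

\bibitem{KazhdanZiegler20} D. Kazhdan and T. Ziegler. Properties of high rank subvarieties of affine spaces. \emph{Geom. Funct. Anal.}, 30:1063--1096, 2020.

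\bibitem{Krylov80} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{Leonardos22} S. Leonardos, W. Overman, I. Panageas, and G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. arXiv:2106.01969.

\bibitem{LiZhang26} X. Li and L. Zhang. Closed-loop $\alpha$-potential stochastic differential games via a BSDE approach. arXiv:2609.09756.

\bibitem{LionsMalgrange60} J.-L. Lions and B. Malgrange. Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques. \emph{Math. Scand.}, 8:277--286, 1960.

\bibitem{Liu26} J. Liu. Continuous-time reinforcement learning for $N$-player stochastic differential games with exploratory policies. arXiv:2607.19928.

\bibitem{Mazumdar20} E. Mazumdar, L.~J. Ratliff, M.~I. Jordan, and S.~S. Sastry. Policy-gradient algorithms have no guarantees of convergence in linear quadratic games. In \emph{Autonomous Agents and Multiagent Systems}, 2020.

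\bibitem{MondererShapley96} D. Monderer and L.~S. Shapley. Potential games. \emph{Games Econom. Behav.}, 14:124--143, 1996.

\bibitem{Ng99} A.~Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In \emph{International Conference on Machine Learning}, 1999.

\bibitem{PlankZhang26} P. Plank and Y. Zhang. Learning distributed equilibria in linear-quadratic stochastic differential games: An $\alpha$-potential approach. arXiv:2602.16555.

\bibitem{SautScheurer87} J.-C. Saut and B. Scheurer. Unique continuation for some evolution equations. \emph{J. Differential Equations}, 66:118--139, 1987.

\bibitem{Smale76} S. Smale. On the differential equations of species in competition. \emph{J. Math. Biol.}, 3:5--7, 1976.

\bibitem{WZZ20} H. Wang, T. Zariphopoulou, and X.~Y. Zhou. Reinforcement learning in continuous time and space: A stochastic control approach. \emph{J. Mach. Learn. Res.}, 21(198):1--34, 2020.

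\bibitem{Witsenhausen68} H.~S. Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM J. Control}, 6:131--147, 1968.

\bibitem{ZhangRenLi21} R. Zhang, Z. Ren, and N. Li. Gradient play in stochastic games: stationary points, convergence, and sample complexity. arXiv:2106.00198.

\end{thebibliography}
\end{document}
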